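# Classifier-Free Gibbs-like Guidance on Arbitrary Data: Convergence and Sharp Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-free Gibbs-like guidance (CFGiG), introduced by Moufad et al., alternates noising at a small level $\sigma_*$ with guided denoising. Its target is the data distribution tilted by a power of the classifier. Convergence has been established only for a one-dimensional Gaussian model. We prove it for arbitrary data in any dimension, assuming that the log-classifier is Lipschitz and that the exact Gibbs sampler has a spectral gap $\gamma$. The chain approaches the target at a rate proportional to $\gamma$, up to a total variation error $O(\sigma_*^2/\sqrt\gamma)$. Under a Poincaré inequality this error is $O(\sigma_*)$, even if the data have no density. A matching lower bound shows that the order $\sigma_*^2/\sqrt\gamma$ is optimal, and that CFGiG can fail when $\gamma$ is of order $\sigma_*^4$. For smooth data satisfying a log-Sobolev inequality, we obtain a dimension-free $O(\sigma_*^2)$ bound that is uniform in time.

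## 1 Introduction

Classifier-free guidance (CFG) [2] extrapolates from an unconditional denoiser past a conditional one. It is often described as sampling from $\pi\propto g^wp$, where $p$ is the data distribution, $g$ is the likelihood of the context and $w>1$. This description is inaccurate [3, 4].

Moufad et al. [1] showed that the CFG score differs from the score of the noised $\pi$ by the gradient of a Rényi divergence. For strictly positive $C^3$ densities, this gradient is $O(\sigma^2)$ at each fixed point. They therefore proposed CFGiG, a Markov chain that uses CFG only at low noise. For a centred one-dimensional Gaussian model, they proved exponential convergence with a bias $O(\sigma_*^2)$.

To our knowledge, this is the only convergence result for the implemented chain. The extension to general data is not a routine perturbation. Without smoothness, one iteration can move $\pi$ by order $\sigma_*^2$, while about $\sigma_*^{-2}$ iterations are needed to mix. Adding up the errors gives a bound that does not tend to zero.

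**Contributions.** We first bound the Rényi term non-asymptotically. It is $O(\sigma)$ for every data distribution and $O(\sigma^2)$ for smooth ones (Proposition 1). Our main result (Proposition 2) shows that the errors of CFGiG accumulate only like the square root of the number of iterations. This gives convergence with error $O(\sigma_*^2/\sqrt\gamma)$, with no regularity assumption on the data. Proposition 3 shows that this order cannot be improved. Finally, Proposition 4 extends the Gaussian rates of [1] to smooth, possibly non-log-concave targets, with no explicit dependence on the dimension. As in the analysis of [1], scores are exact and the ODE is integrated exactly.

## 2 Background

**Diffusion models.** We index noise by its variance $s=\sigma^2$. For a finite measure $m$ on $\mathbb R^d$, let $m_s$ denote $m*\mathcal N(0,sI)$ and also its density. We write $P_sh(x)=\mathbb E\,h(x+\sqrt sZ)$, where $Z\sim\mathcal N(0,I)$. The probability flow ODE $\dot x_s=-\frac12\nabla\log m_s(x_s)$ transports the measures $m_s$ to one another.

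**Classifier-free guidance.** Let $p$ be a probability measure on $\mathbb R^d$ and fix $w>1$. Let $g=e^\ell>0$ satisfy $\int g^wdp<\infty$. Scaling $g$ does not affect the algorithm, so we assume that $\pi=g^wp$ has mass one. The conditional distribution is proportional to $q=gp$. Set
$$g_s=q_s/p_s,\qquad \nu_s=g_s^wp_s,\qquad b_s=\nabla\log\nu_s .$$
The CFG denoiser is $x+sb_s(x)$, and the guided ODE is
$$\dot x_s=-\tfrac12b_s(x_s).\tag{2.1}$$

For $a\in[0,w]$, let $\mathbb E_a[\,\cdot\,|y]$ denote expectation over $X$ drawn from the posterior proportional to $g(x)^ae^{-|x-y|^2/2s}p(dx)$. Let $\mathcal R_s(y)$ be the Rényi divergence of order $w$ of the posterior with $a=1$ from the posterior with $a=0$. Then, as in [1, Proposition 1],
$$\varphi_s:=\log(\pi_s/\nu_s)=(w-1)\mathcal R_s\ge0 .$$
In particular $\nu_s\le\pi_s$, and the term missing from the CFG score is $\nabla\varphi_s$.

**Gibbs-like guidance.** Fix $\sigma_*>0$ and put $t=\sigma_*^2$. Let $G(y)$ be the limit as $s\downarrow0$ of the solution of (2.1) with $x_t=y$. Under our assumptions it exists for almost every $y$ (Lemma 2). CFGiG is the chain
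$$X^{(r+1)}=G\big(X^{(r)}+\sigma_*Z^{(r+1)}\big),$$
where the $Z^{(r)}$ are independent standard Gaussians. Its kernel is $K\psi=P_t(\psi\circ G)$.

Small noise alone does not make this chain accurate.

**Example 1.** Let $p$ be uniform on $\{-1,1\}$ and $g(x)=e^{\theta x}$ with $\theta>0$. Under $\pi$, the odds of $+1$ are $e^{2w\theta}$. As $\sigma_*\to0$, the stationary odds of CFGiG converge instead to $e^{2v}$, where $v\in(\theta,w\theta)$ solves
$$w\tanh(v-\theta)=(w-1)\tanh v .$$
In this limit, guidance multiplies the conditional odds $e^{2\theta}$ by less than $2w-1$, however large $\theta$ is. Details are in Appendix A.7.

## 3 Convergence of Gibbs-like guidance

We use two alternative assumptions. The first places no restriction on $p$.

**(A1)** The function $\ell=\log g$ is $L$-Lipschitz.

**(A2)** The measure $p$ has a positive density, and $\log p$ and $\log(gp)$ are $C^2$ with Hessians bounded by $M$ in operator norm.

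Unless stated otherwise, $C$ and $c$ are positive universal constants. All proofs are in Appendix A.

**The Rényi term.**

> **Proposition 1.** Let $s=\sigma^2$.
>
> (i) Under (A1), if $wL\sigma\le1$, then for all $n\ge1$,
> $$\|\nabla\mathcal R_s\|_{L^n(\pi_s)}\le CwL^2(d+n)^{3/2}\sigma .$$
> (ii) Under (A2), if $M\sigma^2<1$, then for all $y$,
> $$|\nabla\mathcal R_s(y)|\le\frac{2wM\sigma^2}{1-M\sigma^2}\,\mathbb E_w\big[|\nabla\ell(X)|^2\,\big|\,y\big]^{1/2}.$$

Part (ii) is a quantitative counterpart of [1, Proposition 2]. Part (i) also covers singular data.

**Arbitrary data.** Let $X_0\sim\pi$ and $X_t=X_0+\sigma_*Z$. Define
$$\mathcal E(h)=\mathbb E\operatorname{Var}\big(h(X_t)\mid X_0\big).$$
Let $\gamma$ be the largest number in $[0,1]$ such that $\mathcal E(h)\ge\gamma\operatorname{Var}h(X_t)$ for all $h\in L^2(\pi_t)$. This is the spectral gap of the exact Gibbs sampler for $(X_0,X_t)$. It depends only on $\pi$ and $\sigma_*$.

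> **Proposition 2 (main result).** Assume (A1) and $wL\sigma_*\le1$, and let $R\ge1$.
>
> (i) For every data distribution $p$,
> $$\mathrm{TV}(\pi K^R,\pi)\le Cw^2L^2d^3\sigma_*^2\sqrt R .$$
> (ii) Suppose that $\gamma>0$ and put $B=w^2L^2\sigma_*^2/\sqrt\gamma$. For every initial law $\mu$, with $\chi=\|d\mu/d\pi-1\|_{L^2(\pi)}$,
> $$\mathrm{TV}(\mu K^R,\pi)\le Cd^3B+\chi e^{-\gamma R/8}+C(1+\chi+\gamma R)\,e^{-cB^{-1/3}} .$$

The first term in (ii) is the bias, and it does not depend on the initial law. The last term is negligible until $\chi$ or $\gamma R$ is exponentially large in $B^{-1/3}$. If $\mu$ is the conditional distribution, as in [1], and the support of $p$ has diameter $\Delta$, then $\log(1+\chi^2)\le(w-1)L\Delta$.

The proof expresses the leading error of one iteration as the difference between two ways of propagating a test function, by Brownian motion and by the ODE. We bound this difference by the variance that the same iteration removes. The total variance available is at most $1/4$, which produces the square root.

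> **Corollary 1.** Assume (A1), and suppose that $\operatorname{Var}_\pi f\le C_{\rm P}\,\pi(|\nabla f|^2)$ for all smooth bounded $f$. If $wL\sigma_*\le1$ and $\sigma_*^2\le C_{\rm P}$, then, with $B'=w^2L^2\sqrt{C_{\rm P}}\,\sigma_*$,
> $$\mathrm{TV}(\mu K^R,\pi)\le Cd^3B'+\chi e^{-R\sigma_*^2/(16C_{\rm P})}+C(1+\chi+R)\,e^{-cB'^{-1/3}} .$$

With a suitable $\sigma_*$, accuracy $\varepsilon$ is thus reached in $\tilde O(1+w^4L^4C_{\rm P}^2d^6/\varepsilon^2)$ iterations. The notation hides powers of logarithms of $\chi$ and of the displayed parameters.

The Poincaré inequality holds, for instance, when $p$ has a density bounded above and below on a compact connected submanifold, or on a bounded connected Lipschitz domain. The density may be nowhere continuous.

**Sharpness.** The Gaussian case might suggest a bias of order $\sigma_*^2$ whenever the chain mixes in about $\sigma_*^{-2}$ steps. This is false.

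> **Proposition 3.** Fix $w>1$. There are $c,C,\sigma_0,N_0>0$, depending only on $w$, with the following property. For every $\sigma_*\le\sigma_0$ and every integer $N\in[N_0,\sigma_*^{-2}]$, there exist a distribution $p$ on $N$ points of $\mathbb R$ and a $1$-Lipschitz $\ell$ such that $cN^{-2}\le\gamma\le CN^{-2}$ and
> $$\max_{R\le r<2R}\mathrm{TV}(\mu K^r,\pi)\ge c\,\sigma_*^2/\sqrt\gamma$$
> for every $\mu$ and every $R\ge CN/\sigma_*^2$. In particular, every stationary law of $K$ is at least this far from $\pi$.

For $N\asymp\sigma_*^{-1}$, the support has bounded diameter, $\gamma\asymp\sigma_*^2$, and the bias is of exact order $\sigma_*$. For $N\asymp\sigma_*^{-2}$, we have $\gamma\asymp\sigma_*^4$ and the bias does not vanish. Conversely, Proposition 2 gives a vanishing error whenever $\gamma/\sigma_*^4\to\infty$, provided that $w,L,d,\chi$ stay bounded and $\gamma R\to\infty$ slowly enough.

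**The smooth case.** A law $\rho$ satisfies $\mathrm{LSI}(\Lambda)$ if $\mathrm{KL}(\mu\|\rho)\le\frac\Lambda2\int|\nabla\log\frac{d\mu}{d\rho}|^2d\mu$ for all $\mu$.

> **Proposition 4.** Assume (A2) and that $\pi$ satisfies $\mathrm{LSI}(\Lambda)$. Put $J=\|\nabla\ell\|_{L^2(\pi)}$, and suppose that
> $$\sigma_*^{-2}\ge\max\{4wM,\ 28w(w-1)M^2\Lambda\}.$$
> Then for every $\mu$ and $r\ge0$,
> $$W_2(\mu K^{r+1},\pi)\le2\sqrt{\Lambda\mathcal H_0}\;e^{-r\sigma_*^2/(8\Lambda)}+10\,w(w-1)MJ\Lambda\,\sigma_*^2,$$
> where $\mathcal H_0=\mathrm{KL}(\mu_t\|\pi_t)\le\min\{\mathrm{KL}(\mu\|\pi),\,W_2^2(\mu,\pi)/2\sigma_*^2\}$.

The Gaussian model of [1, Proposition 3] satisfies these assumptions for small $\sigma_*$. We recover the orders of both its rate and its bias, in the same metric.

## 4 Related works

**The law sampled by guidance.** That CFG misses the tilted law was shown in [3, 4]. The Feynman–Kac equation (A.3) is known from Skreta et al. [5], who use it to reweight particles. Jiang and Ma [6] derive the resulting path-integral formula for the guided ODE stopped at a positive noise level. Lemma 2(a) is that formula. Goyal and Yadav [7] give posterior cumulant expansions for tempering, related to (A.2). These works concern the scores or a single reverse pass.

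**Noising–denoising chains.** The exact Gibbs sampler for $(X_0,X_t)$ is the proximal sampler [8], analysed under functional inequalities in [9]. Its backward step needs the posterior under $\pi$, which CFG does not provide. Alternating noise with an ODE is also the principle of Restart sampling [10]. The proof of Proposition 4 combines the contraction in [9] with the idea of using noise to convert a Wasserstein error into an information bound [11, 12].

**Perturbations of Markov chains.** Classical bounds divide the one-step error by the spectral gap [13], which is uninformative here. Square-root improvements were obtained for graphical models in [14, 15]. Proposition 2 exhibits the same phenomenon by a different argument, suited to a deterministic denoising step. The construction in Proposition 3 is inspired by Brownian ratchets [16], in which a periodic asymmetry creates a net drift.

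## 5 Conclusion

For arbitrary data with a Lipschitz log-classifier, the worst-case bias of CFGiG has order $\sigma_*^2/\sqrt\gamma$. Smoothness and a log-Sobolev inequality restore the Gaussian order $\sigma_*^2$.

Several questions remain. We have not optimized the factor $d^3$, and Proposition 2 covers a long but finite horizon. The examples in Proposition 3 are atomic and depend on $\sigma_*$. They prove sharpness in terms of $\gamma$, but not within the smaller class of Corollary 1. Finally, the guarantees require small noise and many iterations, so they do not explain the gains observed in [1] after two iterations.

## A Proofs

In A.1–A.4 we assume (A1), $0<s\le t$ and $w^2L^2t\le1$. We omit the conditioning on $y$ from $\mathbb E_a$ when it is clear.

### A.1 Score approximations

Define $Q_s(y)=1+\log\mathbb E_w\big[e^{|X-y|^2/4s}\,\big|\,y\big]$.

**Lemma 1.** For $n\ge1$, we have $\|Q_s\|_{L^n(\pi_s)}\le C(d+n)$. Moreover, for all $y$ and $a\in[0,w]$,
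$$\begin{gathered}
\mathbb E_a|X-y|^4\le Cs^2Q_s^2,\qquad|\nabla\log g_s|\le CLQ_s,\\
\varphi_s\le Cw^2L^2sQ_s,\qquad|\nabla\varphi_s|\le Cw(w-1)L^2\sqrt s\,Q_s^{3/2}.
\end{gathered}\tag{A.1}$$

*Proof.* The first claim follows from $\pi_s(e^{Q_s-1})=\mathbb Ee^{|Z|^2/4}=2^{d/2}$.

Put $U=|X-y|^2/8s$. The posterior with index $a$ has density proportional to $e^{(a-w)(\ell(X)-\ell(y))}$ with respect to the posterior with index $w$. The exponent is at most $wL|X-y|\le U+2$ in absolute value. By Jensen's inequality,
$$\mathbb E_ae^U\le\frac{\mathbb E_we^{2U+2}}{\mathbb E_we^{-U-2}}\le\exp\big(\tfrac32(Q_s-1)+4\big)\le e^{4Q_s}.$$
Markov's inequality then gives $\mathbb E_aU^2\le CQ_s^2$, the first bound in (A.1).

Next,
$$\nabla\log g_s=\frac{\mathbb E_1X-\mathbb E_0X}s=\frac1s\int_0^1\operatorname{Cov}_a(X,\ell)\,da,$$
and $|\operatorname{Cov}_a(X,\ell)|\le L\,\mathbb E_a|X-y|^2$. This gives the second bound.

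Finally, let $\Psi(a)=\log\mathbb E_0g^a$. Then $\varphi_s=\Psi(w)-w\Psi(1)+(w-1)\Psi(0)$ and $\Psi''(a)=\operatorname{Var}_a\ell$. Put $\omega(a)=\min\{(w-1)a,\,w-a\}$, whose integral over $[0,w]$ is $w(w-1)/2$. Taylor's formula and differentiation in $y$ give
$$\varphi_s=\int_0^w\omega(a)\operatorname{Var}_a\ell\,da,\qquad\nabla\varphi_s=\frac1s\int_0^w\omega(a)\operatorname{Cov}_a\big(X,(\ell-\mathbb E_a\ell)^2\big)\,da.\tag{A.2}$$
The last two bounds follow from Cauchy–Schwarz and $|\ell(X)-\ell(y)|\le L|X-y|$. ∎

Proposition 1(i) is immediate from Lemma 1. Part (ii) is proved in A.6.

### A.2 The guided flow

Let $V_s=\frac12w(w-1)|\nabla\log g_s|^2$. Since $p_s$ and $q_s$ solve the heat equation, direct differentiation gives
$$\partial_s\nu_s=\tfrac12\Delta\nu_s-V_s\nu_s.\tag{A.3}$$

By Lemma 1, $|b_s|\le Cw\sqrt{Q_s/s}$. Also $Q_s(y)\le1-\log\int e^{-|x-y|^2/2s}\pi(dx)$, which is $O(1+|y|^2)$ locally uniformly in $s>0$. Hence $b_s$ grows at most linearly, and (2.1) defines diffeomorphisms between positive times. Along a trajectory, set
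$$\kappa_{s,u}=\exp\Big(-\int_s^uV_r(x_r)\,dr\Big),\qquad A=\int_0^tV_r(x_r)\,dr .$$

**Lemma 2.**

(a) For $s\le u$, the map $x_s\mapsto x_u$ sends the measure $\kappa_{s,u}\nu_s$ to $\nu_u$. In particular, if $x_u$ is distributed according to $\nu_u$, then the distribution of $x_s$ is at most $\pi_s$.

(b) The limit $G$ exists almost everywhere, and the image of $e^A\nu_t$ under $G$ is at most $\pi$.

(c) For bounded measurable $h$,
$$\pi_t(h)=\nu_t(h)+\int_0^t\nu_s(V_sP_{t-s}h)\,ds .$$

*Proof.* Since $\Delta\nu_s=\operatorname{div}(\nu_sb_s)$, equation (A.3) is a continuity equation with velocity $-b_s/2$ and killing rate $V_s$. Liouville's formula gives $\nu_u(x_u)\det(\partial x_u/\partial x_s)=\kappa_{s,u}\nu_s(x_s)$. This proves (a).

By (a) and Lemma 1,
$$\int\!\!\int_0^t|b_s(x_s)|\,ds\,\nu_t(dx_t)\le\int_0^t\pi_s(|b_s|)\,ds<\infty .$$
As $\nu_t>0$, almost every trajectory has finite length, so $G$ exists. For bounded continuous $f\ge0$, (a) gives $\int f(x_s)\kappa_{s,t}^{-1}d\nu_t\le\pi_s(f)$. Letting $s\downarrow0$ and using Fatou's lemma proves (b).

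For (c), take first $h\in C_c^\infty$. By (A.3), the map $s\mapsto\nu_s(P_{t-s}h)$ has derivative $-\nu_s(V_sP_{t-s}h)$. A spatial cutoff justifies this, because $\nu_s$ and $V_s\nu_s$ are integrable on $(0,t)\times\mathbb R^d$. Moreover, $\pi_s(P_{t-s}h)=\pi_t(h)$, and $\|\pi_s-\nu_s\|_{L^1}\le\pi_s(\varphi_s)\to0$ as $s\downarrow0$. Integrating gives (c) for such $h$. Both sides are finite measures in $h$, so the identity extends. ∎

### A.3 A one-step inequality

For real $k\ge1$, put $\eta_k=w^2L^2t\,(d+k)^3$.

**Lemma 3.** There is a universal $C_1\ge1$ such that, if $\eta_k\le1$, then for every bounded $\psi$ and $h=\psi\circ G$,
$$\pi_t(h^2)\le\pi(\psi^2)+\tfrac12\mathcal E(h)+C_1\eta_k^2\big(\pi_t(h^2)+e^{-2k}\|\psi\|_\infty^2\big).$$

*Proof.* Since $\mathcal E(|h|)\le\mathcal E(h)$, we may assume by homogeneity that $0\le\psi\le1$. Write
$$\mathcal E=\mathcal E(h),\qquad\rho=\pi_t(h^2)^{1/2},\qquad\tilde\rho=\rho+e^{-k},\qquad H_s=(P_{t-s}h^2)^{1/2}.$$
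Then $H_s\le1$, $\|H_s\|_{L^2(\pi_s)}=\rho$ and $H_t=h$.

We use two estimates repeatedly. First, on any measure space, splitting according to whether $|W|\le e\|W\|_{2k}$ gives
$$\|Wf\|_2\le e\|W\|_{2k}\big(\|f\|_2+e^{-k}\|f\|_\infty\big).\tag{A.4}$$
Second, Lemma 1 gives
$$\|V_s\|_{L^{4k}(\pi_s)}\le\frac{C\eta_k}{t(d+k)}.\tag{A.5}$$

*Step 1: decomposition.* By Lemma 2(b), $\pi(\psi^2)\ge\nu_t((1+A)h^2)$. Apply Lemma 2(c) to $h^2$, and then Lemma 2(a). This yields
$$\rho^2-\pi(\psi^2)\le\int_0^t(I_s+I_s')\,ds,$$
where
$$I_s=\int(1-\kappa_{s,t})V_sH_s^2\,d\nu_s,\qquad I_s'=\int V_s(x_s)\big(H_s(x_s)^2-h(x_t)^2\big)\,\nu_t(dx_t).$$

*Step 2: the term $I_s$.* Put $n=2k$ and $j(u)=\int_s^u\|V_r\|_{L^n(\pi_r)}dr$. We have
$$(1-\kappa_{s,t})^n=\int_s^tn(1-\kappa_{s,u})^{n-1}V_u(x_u)\,\kappa_{s,u}\,du .$$
Under $\kappa_{s,u}\nu_s$, the distribution of $x_r$ is at most $\pi_r$ for every $r\in[s,u]$. Also $1-\kappa_{s,u}\le\int_s^uV_r(x_r)dr$. The inequalities of Minkowski and Hölder therefore give
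$$\int(1-\kappa_{s,t})^nd\nu_s\le\int_s^tnj(u)^{n-1}j'(u)\,du=j(t)^n\le(C\eta_k)^n .$$
By Cauchy–Schwarz in $L^2(\nu_s)$ and two applications of (A.4),
$$I_s\le\|V_sH_s\|_2\,\|(1-\kappa_{s,t})H_s\|_2\le C\eta_k^2\tilde\rho^2/t .$$

*Step 3: a function that varies slowly along the flow.* Let $f=P_th$. Let $f_u(y)$ and $\Sigma_u(y)$ be the mean and standard deviation of $f(X)$ under $\mathbb E_w[\cdot|y]$ at noise variance $u$. Let $(X_u)$ be a Brownian motion started from $\pi$, so that $\mathcal E=\|h(X_t)-f(X_0)\|_2^2$.

Conditioning on $(X_0,X_u)$ gives $\|P_{t-u}h(X_u)-f(X_0)\|_2^2\le\mathcal E$. Since $f_u(X_u)$ is the best predictor of $f(X_0)$ from $X_u$, it follows that
$$\pi_u(\Sigma_u^2)\le\mathcal E,\qquad\|h(X_t)-f_u(X_u)\|_2\le2\sqrt{\mathcal E}.$$
As $f_u\ge0$, the reverse triangle inequality, applied conditionally on $X_u$, yields
$$\|H_u-f_u\|_{L^2(\pi_u)}\le2\sqrt{\mathcal E}\qquad(0<u\le t).\tag{A.6}$$

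Differentiating the posterior along (2.1) gives, at $y=x_u$,
$$\frac d{du}f_u(x_u)=\operatorname{Cov}_w\Big(f(X),\ \frac{|X-y|^2}{2u^2}-\frac{b_u(y)\cdot(X-y)}{2u}\Big).$$
Since $b_u=\nabla\log p_u+w\nabla\log g_u$, Lemma 1 gives $|b_u|\le C(\sqrt{Q_u/u}+wLQ_u)$. Hence
$$\Big|\frac d{du}f_u(x_u)\Big|\le(\Sigma_uW_u)(x_u),\qquad W_u=C\Big(\frac{Q_u}u+\frac{wLQ_u^{3/2}}{\sqrt u}\Big).$$
Because $w^2L^2u(d+k)\le\eta_k\le1$, we have $\|W_u\|_{L^{4k}(\pi_u)}\le C(d+k)/u$.

*Step 4: the term $I_s'$.* Norms are now taken with $x_t$ distributed according to $\nu_t$. Put $S=H_s(x_s)+h(x_t)$. Then $S\le2$, and $\|S\|_2\le2\rho$ by Lemma 2(a). Moreover,
$$|H_s(x_s)-h(x_t)|\le|H_s-f_s|(x_s)+|H_t-f_t|(x_t)+\int_s^t(\Sigma_uW_u)(x_u)\,du .$$
Multiply by $V_s(x_s)S$ and apply Cauchy–Schwarz, Lemma 2(a) and (A.6). We obtain
$$I_s'\le\sqrt{\mathcal E}\Big(4\|V_s(x_s)S\|_2+\int_s^t\|V_s(x_s)W_u(x_u)S\|_2\,du\Big).$$
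By (A.4), Hölder's inequality and (A.5),
$$I_s'\le\frac{C\eta_k}t\Big(1+\log\frac ts\Big)\sqrt{\mathcal E}\,\tilde\rho .$$

Since $\int_0^t(1+\log(t/s))\,ds=2t$, we conclude that
$$\rho^2-\pi(\psi^2)\le C\eta_k\sqrt{\mathcal E}\,\tilde\rho+C\eta_k^2\tilde\rho^2\le\tfrac12\mathcal E+C\eta_k^2\tilde\rho^2 .\qquad∎$$

### A.4 Proof of Proposition 2 and Corollary 1

Let $\psi_0$ be the indicator of a Borel set. Put
$$\psi_r=K^r\psi_0,\qquad v_r=\operatorname{Var}_\pi\psi_r,\qquad\epsilon_r=\pi(\psi_{r+1})-\pi(\psi_r),\qquad\mathcal E_r=\mathcal E(\psi_r\circ G).$$
Under $\pi_t$, the function $\psi_r\circ G$ has mean $\pi(\psi_{r+1})$ and variance $v_{r+1}+\mathcal E_r\le1/4$.

Suppose that $\zeta_k:=C_1\eta_k^2\le1/12$. Apply Lemma 3 to $\psi_r-\pi(\psi_{r+1})+z$, where $z\in\mathbb R$. This function is bounded by $1+|z|$, so
$$v_{r+1}+\mathcal E_r+z^2\le v_r+(z-\epsilon_r)^2+\tfrac12\mathcal E_r+\zeta_k\big(v_{r+1}+\mathcal E_r+2z^2+2e^{-2k}\big).$$
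Choosing $z=\epsilon_r/(2\zeta_k)$ gives
$$v_{r+1}+\tfrac12\mathcal E_r+\frac{\epsilon_r^2}{4\zeta_k}\le v_r+\zeta_k(v_{r+1}+\mathcal E_r)+2\zeta_ke^{-2k}.\tag{A.7}$$

*Part (i).* We may assume $R\zeta_1\le1/12$, since otherwise the claim is trivial. Summing (A.7) with $k=1$ gives $\sum_{r<R}\epsilon_r^2\le\zeta_1+4R\zeta_1^2$. Therefore
$$|\pi(\psi_R)-\pi(\psi_0)|\le\sum_{r<R}|\epsilon_r|\le2\sqrt{R\zeta_1}.$$
The claim follows, as $\eta_1\le8w^2L^2td^3$.

*Part (ii).* The condition $\zeta_k\le\gamma/12$ is equivalent to $B(d+k)^3\le c_1:=(12C_1)^{-1/2}$. Put $k_*=\frac12(c_1/B)^{1/3}$. If $k_*<d$, then $d^3B>c_1/8$ and the claim is trivial. Otherwise the condition holds for every $k\in[1,k_*]$. Since $\mathcal E_r\ge\gamma(v_{r+1}+\mathcal E_r)$, inequality (A.7) becomes
$$\Big(1+\frac\gamma3\Big)v_{r+1}+\frac{\epsilon_r^2}{4\zeta_k}\le v_r+2\zeta_ke^{-2k}\qquad(1\le k\le k_*).\tag{A.8}$$
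Iterating with $k=k_*$ gives
$$v_r\le e^{-\gamma r/4}+e^{-2k_*}.\tag{A.9}$$

Divide time into blocks of length $m=\lceil8/\gamma\rceil$. In block $j\ge1$, use (A.8) with $k_j=\min\{j,k_*\}$. By (A.9), the variance at the start of this block is at most $Ce^{-2k_j}$. As $m\zeta_{k_j}\le1$, telescoping shows that the sum of $\epsilon_r^2$ over the block is at most $C\zeta_{k_j}e^{-2k_j}$. By Cauchy–Schwarz, the sum of $|\epsilon_r|$ over the block is at most
$$C\sqrt{m\zeta_{k_j}}\,e^{-k_j}\le CB(d+k_j)^3e^{-k_j}.$$
The blocks with $j\le k_*$ contribute at most $Cd^3B$ in total. Each later block contributes at most $Ce^{-k_*}$, and at most $1+\gamma R$ blocks meet $[0,R)$. Finally,
$$|\mu(\psi_R)-\pi(\psi_0)|\le\chi\sqrt{v_R}+\sum_{r<R}|\epsilon_r|.$$
Insert (A.9) and take the supremum over $\psi_0$. ∎

*Corollary 1.* For bounded $h$, we have $\nabla P_th(x)=t^{-1/2}\mathbb E[h(x+\sqrt tZ)Z]$. Bessel's inequality gives $|\nabla P_th(x)|^2\le t^{-1}\operatorname{Var}h(x+\sqrt tZ)$. Hence
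$$\operatorname{Var}h(X_t)=\operatorname{Var}_\pi(P_th)+\mathcal E(h)\le(1+C_{\rm P}/t)\,\mathcal E(h).$$
Thus $\gamma\ge t/(2C_{\rm P})$, and Proposition 2(ii) applies. ∎

### A.5 Proof of Proposition 3

Constants here may depend on $w$. The algorithm commutes with dilations, so we work on the integer lattice with a small noise variance $t_0$, chosen below in terms of $w$ alone. Put $\delta=\sigma_*/\sqrt{t_0}$. Dilating by $\delta$ turns a $\delta$-Lipschitz function into a $1$-Lipschitz one, and turns $t_0$ into $\sigma_*^2$. Note that $N\delta^2\le1/t_0$. We take $\sigma_0$ small enough that $w\delta\le1$.

Let $\alpha(i)=1$ for even $i$ and $\alpha(i)=2$ for odd $i$. Let $\alpha$ be the measure on $\{1,\dots,N\}$ with these weights, and let $\pi$ be its normalization. Put $\bar\ell(i)=\lceil i/2\rceil$, extended linearly between integers. Set $\ell=\delta\bar\ell$, up to an additive constant, and $p\propto e^{-w\ell}\pi$. We write $\bar\Phi$ for the standard Gaussian tail function.

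*Step 1: the gap.* Let $f=P_{t_0}h$. Cauchy–Schwarz against the Gaussian likelihood ratio gives
$$(f(i+1)-f(i))^2\le(e^{1/t_0}-1)\operatorname{Var}h(i+\sqrt{t_0}Z).$$
Therefore $\operatorname{Var}_\pi f\le N\sum_i(f(i+1)-f(i))^2\le CN^2\mathcal E(h)$, and $\gamma\ge cN^{-2}$. The choice $h(y)=y$ gives $\gamma\le CN^{-2}$.

*Step 2: thresholds.* Let $s\le t_0$ and $a\in[0,w]$. For $y\in[i,i+1]$, an atom at distance $n\ge1$ from $\{i,i+1\}$ has posterior mass at most $2e^{n-n^2/2s}$. Similarly, for $|y-i|\le1/4$, the CFG denoiser equals $i+O(e^{-1/4s})$. Thus, for small $t_0$, the backward flow preserves each interval $[i-\frac14,i+\frac14]$.

The flow is increasing, and by Lemma 2(b) its limit is almost always an atom. So for $1\le i<N$, there is a threshold $y_i(s)\in[i+\frac14,i+\frac34]$ that separates the points sent to atoms $\le i$ from the others. By the flow property, $y_i$ solves (2.1).

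Define the net flux across this threshold by
$$\Delta_i(s)=\alpha_s\big((-\infty,y_i(s)]\big)-\alpha(\{1,\dots,i\}).$$
Then $\Delta_i(0+)=0$. The heat equation and (2.1) give $\Delta_i'(s)=\frac12(\alpha_s\varphi_s')(y_i(s))$.

Put $\lambda_s(y)=\operatorname{Cov}_w(X,(\bar\ell-\mathbb E_w\bar\ell)^2)$, which does not depend on $\delta$. The posterior moments about $y$ are uniformly bounded, so replacing the index $w$ by $a$ changes $\lambda_s$ by $O(\delta)$. Hence (A.2) yields
$$\Delta_i(s)=\frac{w(w-1)}4\,\delta^2\int_0^s\alpha_u(y_i(u))\big[\lambda_u(y_i(u))+O(\delta)\big]\frac{du}u .\tag{A.10}$$
Here $\alpha_u(y_i(u))\le Cu^{-1/2}e^{-1/(32u)}$. In particular, $\Delta_i(s)=O(\delta^2)$ uniformly in $i$, $N$ and $s$.

*Step 3: comparison with the infinite lattice.* Let $\bar\alpha_s$ and $\bar\lambda_s$ be the $2$-periodic analogues of $\alpha_s$ and $\lambda_s$ for the weights on all of $\mathbb Z$. Let $z_i(s)$ be the unique zero of the increasing function
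$$z\mapsto\sum_{j>i}\alpha(j)\bar\Phi\Big(\frac{j-z}{\sqrt s}\Big)-\sum_{j\le i}\alpha(j)\bar\Phi\Big(\frac{z-j}{\sqrt s}\Big).\tag{A.11}$$
For small $t_0$, it lies in $[i+\frac14,i+\frac34]$.

The derivative of (A.11) is $\bar\alpha_s$, which is bounded below for $s\in[s_0,t_0]$, for any fixed $s_0>0$. With the sums restricted to $\{1,\dots,N\}$, the value of (A.11) at $y_i(s)$ is $\Delta_i(s)$. Therefore, for $i\in[N/8,7N/8]$ and $s\in[s_0,t_0]$,
$$|y_i(s)-z_i(s)|\le C(s_0)\,(\delta^2+e^{-N}).\tag{A.12}$$
Split the integral in (A.10) at $s_0$, and let $s_0$ be small. As $\delta\to0$ and $N\to\infty$, we obtain, uniformly over these $i$,
$$\frac{\Delta_i(t_0)}{\delta^2}=\frac{w(w-1)}4\int_0^{t_0}(\bar\alpha_s\bar\lambda_s)(z_i(s))\frac{ds}s+o(1).\tag{A.13}$$

*Step 4: the fluxes do not cancel.* The weights are symmetric about every integer. So $z_0=\frac12-\xi$ and $z_1=\frac32+\xi$ for some $\xi=\xi(s)$, and $\bar\alpha_s(z_0)=\bar\alpha_s(z_1)$. Put $x_\pm=(\frac12\pm\xi)/\sqrt s$. The vanishing of (A.11) gives
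$$\bar\Phi(x_-)=2\bar\Phi(x_+)\big(1+O(e^{-1/2s})\big).$$
Let $\vartheta=-\bar\Phi'/\bar\Phi$ be the Gaussian hazard rate. At $z_0$, the posterior odds of atom $1$ against atom $0$ are
$$2e^{-\xi/s}=\frac{\vartheta(x_+)}{\vartheta(x_-)}\big(1+O(e^{-1/2s})\big).$$

Let $s\to0$. Since $\vartheta(x)\sim x$ and $|\xi|\le1/4$, the right side is bounded above and below, so $\xi=O(s)$. The right side then tends to $1$, so $\xi\sim s\log2$. Since $\vartheta'(x)\to1$, the odds equal $1+(4+o(1))\xi$. The posterior probability of atom $1$ is thus $\tau=\frac12+(1+o(1))\xi$.

Now $\bar\ell(x)=x$ on $\{0,1\}$, while $\bar\ell$ is constant on $\{1,2\}$. Hence
$$\bar\lambda_s(z_0)=\tau(1-\tau)(1-2\tau)+O(e^{-1/2s})\sim-\tfrac12s\log2,\qquad\bar\lambda_s(z_1)=O(e^{-1/2s}).$$
Fix $t_0$ so that the sum of these two quantities is negative on $(0,t_0]$. By (A.13) and periodicity, there is $c_0>0$ such that
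$$\Delta_i(t_0)+\Delta_{i+1}(t_0)=-\delta^2(c_0+o(1))\tag{A.14}$$
uniformly for $N/8\le i\le7N/8-1$.

*Step 5: a test function.* Fix a smooth nondecreasing $U$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Put $f(i)=U(i/N)$. Summation by parts gives
$$\pi(Kf-f)=-\frac1{\alpha(\mathbb R)}\sum_i\Delta_i(t_0)\big(f(i+1)-f(i)\big).$$
The increments of $f$ are nonnegative and sum to $1$, and consecutive ones differ by $O(N^{-2})$. As $\alpha(\mathbb R)\le2N$, (A.14) gives, for small $\delta$ and large $N$,
$$\pi(Kf-f)\ge c\,\delta^2/N .$$

Next, let $X'\sim K(i,\cdot)$. Its second moment about $i$ is uniformly bounded, so
$$Kf(i)-f(i)=N^{-1}U'(i/N)\,\mathbb E[X'-i]+O(N^{-2}).$$
The first term vanishes unless $i\in[N/4,3N/4]$. For such $i$,
$$\mathbb E[X'-i]=\sum_{j\ge i}\bar\Phi\Big(\frac{y_j(t_0)-i}{\sqrt{t_0}}\Big)-\sum_{j<i}\bar\Phi\Big(\frac{i-y_j(t_0)}{\sqrt{t_0}}\Big).$$
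With $z_j$ in place of $y_j$ and $j$ ranging over $\mathbb Z$, this expression is zero by symmetry. By (A.12) and the Gaussian tail, it is therefore $O(\delta^2+e^{-N})$. Since $N\delta^2\le1/t_0$, we get $\max_i|Kf(i)-f(i)|\le CN^{-2}$.

For any $\mu$, the average of $\mu K^r(Kf-f)$ over $R\le r<2R$ telescopes, and is at most $1/R$. For $r\ge1$, the law $\mu K^r$ is carried by the atoms. Consequently,
$$\frac{c\,\delta^2}N-\frac1R\le\frac C{N^2}\max_{R\le r<2R}\mathrm{TV}(\mu K^r,\pi).$$
For $R\ge CN/\delta^2$, the maximum is at least $cN\delta^2\asymp\sigma_*^2/\sqrt\gamma$. ∎

### A.6 The smooth case

We use three known facts.

- **(F1)** $\mathrm{LSI}(\Lambda)$ for $\rho$ implies $W_2^2(\mu,\rho)\le2\Lambda\,\mathrm{KL}(\mu\|\rho)$ and $\operatorname{Cov}_\rho\preceq\Lambda I$. A $\lambda$-strongly log-concave law satisfies $\mathrm{LSI}(1/\lambda)$ [17].
- **(F2)** If $\rho$ satisfies $\mathrm{LSI}(\Lambda)$, then $\rho_s$ satisfies $\mathrm{LSI}(\Lambda+s)$, and $\mathrm{KL}(\mu_s\|\rho_s)\le\mathrm{KL}(\mu\|\rho)/(1+s/\Lambda)$ [9, forward step in the proof of Theorem 3].
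- **(F3)** If $-\nabla^2\log\rho\preceq\lambda I$, then $\operatorname{Cov}_\rho\succeq I/\lambda$ (Cramér–Rao).

*Proof of Proposition 1(ii).* By integration by parts, the score of $(g^ap)_s$ is $\mathbb E_a\nabla\log(g^ap)$. Hence
$$\nabla\varphi_s=w(\mathbb E_w-\mathbb E_1)\nabla\log q-(w-1)(\mathbb E_w-\mathbb E_0)\nabla\log p .$$
The posteriors with $a\in\{0,1\}$ are $(1/s-M)$-strongly log-concave. By (F1), their $W_2$ distance to the posterior with index $w$ is at most
$$\frac{w-a}{1/s-M}\,\big(\mathbb E_w|\nabla\ell|^2\big)^{1/2}.$$
Both $\nabla\log p$ and $\nabla\log q$ are $M$-Lipschitz, so
$$|\nabla\varphi_s|\le\frac{2w(w-1)Ms}{1-Ms}\big(\mathbb E_w|\nabla\ell|^2\big)^{1/2}.\qquad∎$$

*Proof of Proposition 4.* Put $\beta=w(w-1)M$. The Hessian of $\log\pi$ is bounded by $2wM$. So (F1) and (F3) give $\Lambda\ge1/(2wM)\ge2t$.

The Hessian of the log of a Gaussian convolution equals $s^{-2}\operatorname{Cov}(X|y)-s^{-1}I$. By (F1) and (F3), smoothing with variance $s\le t$ at most doubles the Hessian bounds for $\log p$, $\log q$ and $\log\pi$. Thus $b_s/2$ and $\frac12\nabla\log\pi_s$ are $2wM$-Lipschitz, and both flows extend to $s=0$. Let $F_s$ be the probability flow of $\pi$ from time $t$ to time $s$. It sends $\pi_t$ to $\pi_s$.

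Let $Y\sim(\mu K^r)_t$ and $\mathcal H_r=\mathrm{KL}((\mu K^r)_t\|\pi_t)$. By data processing, the law of $F_s(Y)$ has divergence at most $\mathcal H_r$ from $\pi_s$. A draw from the posterior with index $w$ given $F_s(Y)$ therefore has divergence at most $\mathcal H_r$ from $\pi$. Since $\nabla\ell$ is $2M$-Lipschitz, (F1) and Proposition 1(ii) give
$$\|\nabla\varphi_s(F_s(Y))\|_2\le4\beta s\big(J+2M\sqrt{2\Lambda\mathcal H_r}\big).$$
Grönwall's inequality, with $e^{2wMt}\le2$, yields
$$\delta_r:=\|G(Y)-F_0(Y)\|_2\le2\beta t^2\big(J+2M\sqrt{2\Lambda\mathcal H_r}\big).\tag{A.15}$$

Compare the pair $(F_0(Y),\,G(Y)+\sqrt{t/2}\,Z)$ with $(X_0,\,X_0+\sqrt{t/2}\,Z)$, where $X_0\sim\pi$. The chain rule for relative entropy gives
$$\mathrm{KL}\big((\mu K^{r+1})_{t/2}\,\|\,\pi_{t/2}\big)\le\mathcal H_r+\delta_r^2/t .$$
By (F2), the remaining half of the noise contracts this by the factor $(\Lambda+t/2)/(\Lambda+t)\le1-t/(3\Lambda)$. Using (A.15) and $28\beta M\Lambda t\le1$, we obtain
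$$\mathcal H_{r+1}\le\Big(1-\frac t{3\Lambda}\Big)\big(\mathcal H_r+64\beta^2M^2\Lambda t^3\mathcal H_r+8\beta^2J^2t^3\big)\le\Big(1-\frac t{4\Lambda}\Big)\mathcal H_r+8\beta^2J^2t^3 .$$
Hence $\mathcal H_r\le e^{-rt/(4\Lambda)}\mathcal H_0+32\Lambda\beta^2J^2t^2$. Finally, (F1) and (A.15) give
$$W_2(\mu K^{r+1},\pi)\le\delta_r+\sqrt{2\Lambda\mathcal H_r}\le\Lambda\beta Jt+\tfrac{15}{14}\sqrt{2\Lambda\mathcal H_r},$$
which implies the stated inequality. The two bounds on $\mathcal H_0$ follow from data processing and from joint convexity of relative entropy. ∎

### A.7 Details for Example 1

The CFG denoiser is $T(x/s)$, where $T(u)=w\tanh(u+\theta)-(w-1)\tanh u$. The function $T$ is positive on $[-\theta,\infty)$.

On $(\theta,\infty)$, the ratio $\tanh(v-\theta)/\tanh v$ increases strictly from $0$ to $1$. At $v=w\theta$ it exceeds $(w-1)/w$, by strict concavity of $\tanh$. So $T$ has a unique zero $-v$, with $\theta<v<w\theta$. It is negative to the left of this zero and positive to the right, and $T(\pm\infty)=\pm1$. Also, $\tanh(v-\theta)<(w-1)/w$ gives $e^{2(v-\theta)}<2w-1$.

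In the variables $u=x/s$ and $\tau=1/s$, equation (2.1) reads
$$\frac{du}{d\tau}=\frac12\Big(T(u)+\frac u\tau\Big).$$
Fix $\varepsilon>0$ and start from a large enough $\tau$. Trajectories starting above $-v+\varepsilon$ tend to $+\infty$, and those starting below $-v-\varepsilon$ tend to $-\infty$. By Lemma 2(b) and monotonicity, $G$ therefore switches from $-1$ to $+1$ at a threshold $y=t(-v+o(1))$. The stationary odds of the resulting two-state chain are
$$\frac{\bar\Phi\big((1+y)/\sqrt t\big)}{\bar\Phi\big((1-y)/\sqrt t\big)}\sim e^{-2y/t}\longrightarrow e^{2v}.\qquad∎$$
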